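# Typical Minima of Deep Nets Generalize If and Only If They Are Flat

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, flatness of a minimum is neither necessary nor sufficient for generalization. We prove that it becomes both when target networks and minima are weighted by Gaussian volume. The relevant sharpness is $\bar s=\frac1n\mathbb E\sum_j(\sqrt{1+\lambda_j}-1)$, where $\lambda_j$ are the Gauss–Newton eigenvalues of the loss on $n$ examples. For every architecture, a typical minimum has expected test error at most $9\bar s$, with no dependence on depth, norms or number of parameters. For deep rectified networks with noisy labels, every learning algorithm has error at least $c\bar s^{3}$, where $c$ depends only on the depth. Both the measure and the cube are optimal. Local versions of the two bounds hold for individual networks outside a set of exponentially small volume. Finally, reparametrization cannot push sharpness below a floor, which for penalized least squares is exactly the generalization gap.

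## 1 Introduction

A network with more weights than training examples has many minima, and they can predict very differently on new data. An old proposal is that the good ones can be recognized by their flatness (Hochreiter & Schmidhuber, 1997; Keskar et al., 2017; Chaudhari et al., 2017). The usual justification is Bayesian: low curvature suggests a large basin, hence a short description, hence little overfitting (MacKay, 1992).

Dinh et al. (2017) found the weak step in this argument. Description length is a Kullback–Leibler divergence and does not depend on coordinates, whereas curvature does. They made minima of rectified networks arbitrarily sharp without changing their predictions. Conversely, even the flattest minima can memorize (Wen et al., 2023). Positive results have therefore added a norm term (Dziugaite & Roy, 2017; Neyshabur et al., 2017) or specialized the model (Vardhan et al., 2026).

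These counterexamples are chosen adversarially, and the original argument was about volume. This leaves open whether the hypothesis holds for *most* minima. We show that it does, in both directions. For deep rectified networks with any widths, input distribution on the unit ball and sample size, our main result is
$$c\,\bar s^{\,3}\ \le\ \text{expected test error of a typical minimum}\ \le\ 9\,\bar s .$$
The upper bound holds for every architecture.

Classical links between curvature and description length fix the model and let $n$ grow (Clarke & Barron, 1990; Watanabe, 2009). Bayesian Cramér–Rao bounds hold at finite $n$, but average the Fisher information over the weights first (Aras et al., 2019). This loses the low rank of a Hessian whose sharp directions move with the weights. Random interpolators are known to generalize when the target is a narrow network (Buzaglo et al., 2024; Madhow & Wang, 2026). Annesi et al. (2026) compare flatness and error for typical minima of a tree committee machine, using methods of statistical physics.

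Our upper bounds rest on a recent Gaussian isoperimetric inequality for maps (SG, 2026), which extends the multi-bubble inequality of Milman & Neeman (2022). That inequality is not our contribution. Appendix A proves it for completeness.

## 2 Definitions of sharpness and of typical minima

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$. Other Gaussian measures reduce to this one by whitening the weights. An *architecture* is a measurable scalar function $f_\theta(x)$, locally Lipschitz in $\theta$, with $\mathbb E[f^2+|\nabla_\theta f|^2]<\infty$ for $\theta\sim\gamma$ and a random input $x$.

Given i.i.d. inputs $x_1,\dots,x_n$ and labels $y$, write
$$F(\theta)=(f_\theta(x_i))_{i\le n},\qquad L(\theta)=\tfrac12|F(\theta)-y|^2,\qquad J=DF,\qquad H=J^TJ .$$
At a point of zero loss, $H$ is the Hessian of $L$. Test error is measured by
$$d(\theta,\theta')=\mathbb E_x\min\{1,(f_\theta(x)-f_{\theta'}(x))^2\},$$
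and likewise for predictors that are not networks.

**Definition 1.** If $H$ has eigenvalues $\lambda_j$, set $S(J)=\sum_j(\sqrt{1+\lambda_j}-1)$. The *sharpness* of $\theta$ is $s(\theta)=\frac1n\mathbb E_{x_1,\dots,x_n}S(J(\theta))$, and $\bar s=\int s\,d\gamma$.

Each summand lies between $0.4\min(\lambda_j,\sqrt{\lambda_j})$ and $\min(\lambda_j,\sqrt{\lambda_j})$. A flat minimum may thus have a few very sharp directions, as in the wide valleys of Chaudhari et al. (2017). In terms of the nuclear norm, $S(J)=\|[J,\ I_n]\|_*-n$. Hence $S$ is convex, and
$$S(tJ+E)\le tS(J)+\|E\|_*\qquad(0\le t\le1).\tag{1}$$

**Definition 2.** Draw a target $\theta^*\sim\gamma$.

- With *exact labels* $y=F(\theta^*)$, a *typical minimum* $\theta$ is drawn from $\gamma$ conditioned on $F(\theta)=y$.
- With *noisy labels* $y=F(\theta^*)+Z$, where $Z\sim N(0,I_n)$, it is drawn from the Gibbs law proportional to $e^{-L}\gamma$.

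In the second case $\theta$ fits the data down to the noise level. Other noise levels are obtained by scaling $f$. In both cases $\theta$ and $\theta^*$ are i.i.d. given the data, so $\theta$ has law $\gamma$ and is independent of the inputs. Therefore $\bar s$ is the expected sharpness of the minimum found, on its own training set.

Statements about individual networks involve small perturbations.

**Definition 3.** For $0<a<1$ and independent $u,\xi\sim\gamma$, let $\theta=\sqrt{1-a^2}\,u+a\xi$. The pair $(u,\theta)$ is exchangeable. Set $P_ag(\theta)=\mathbb E[g(u)\mid\theta]$ and
$$\Delta=f_\theta(x)-f_u(x),\qquad R=\Delta-a\nabla f_u(x)\cdot\xi .$$
The *sensitivity* and the *nonlinearity* at scale $a$ are
$$\delta_a(\theta)=\mathbb E[\Delta^2\mid\theta],\qquad \rho_a(\theta)=\mathbb E\big[R^2+\Delta^4+a^4|\nabla f_u(x)|^2\ \big|\ \theta\big].$$

## 3 Properties of Gaussian weights and deep rectified networks

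### 3.1 Curvature bounds information

For a square-integrable random vector $U\in\mathbb R^n$, let $W(U)=\sup\mathbb E\langle U,Z\rangle$, where the supremum is over all couplings with $Z\sim N(0,I_n)$. Call $G:\mathbb R^p\to\mathbb R^n$ *regular* if it is locally Lipschitz and $G,DG\in L^2(\gamma)$.

**Theorem 1** (SG, 2026, Proposition 4.5). *For regular $G$ and $\theta\sim\gamma$, we have $W(G(\theta))\le\mathbb E\|DG(\theta)\|_*$.*

The cited statement is that Brenier rearrangement does not increase nuclear total variation. The total variation of the Brenier map is $W$, and unequal dimensions are handled by padding.

This lets us control a global, coordinate-free quantity by local curvature.

**Theorem 2.** *For regular $G$ and independent $Z\sim N(0,I_n)$, the mutual information satisfies*
$$I(\theta;\,G(\theta)+Z)\le\mathbb E\,S(DG(\theta)).$$

*Proof.* The vector $Y=G(\theta)+Z$ is a regular function of the Gaussian vector $(\theta,Z)$, with Jacobian $[DG,\ I_n]$. Theorem 1 gives $W(Y)\le n+\mathbb ES(DG)$.

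Talagrand's (1996) inequality bounds the squared Wasserstein distance to $N(0,I_n)$ by twice the relative entropy. With $h$ denoting differential entropy, it reads
$$\mathbb E|Y|^2+n-2W(Y)\le\mathbb E|Y|^2+n\log2\pi-2h(Y).$$
So $I(\theta;Y)=h(Y)-h(Z)\le W(Y)-n$. ∎

We also use an inequality of Haussler & Opper (1997). If $U'$ is an independent copy of $U$, then
$$I(U;U+Z)\ge-\mathbb E_U\log\mathbb E_{U'}\,e^{-|U-U'|^2/8}.\tag{2}$$

### 3.2 Rectified networks are nearly linear at small scales

**Definition 4.** For $|x|\le1$ and widths $m_1,\dots,m_{K-1}$, the *deep rectified network* is
$$h_0=(x,1),\qquad h_k=\Big(\sqrt{2/m_k}\,(h_{k-1}\cdot\theta_k)_+,\ 1\Big),\qquad f_\theta(x)=h_{K-1}\cdot\theta_K .$$
The constant coordinates provide the biases.

**Theorem 3.** *For this network, $\mathbb Ef^2$, $\mathbb E|\nabla f|^2$, $a^{-2}\mathbb E\delta_a$ and $a^{-3}\mathbb E\rho_a$ are bounded by a constant depending only on $K$.*

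*Proof.* Constants $C$ depend only on $K$. Move the weights along $\theta(t)=u\cos t+\xi\sin t$, for $0\le t\le\pi/2$. The pair $(\theta(t),\dot\theta(t))$ has law $\gamma\otimes\gamma$ at every time.

Write $h=h_{k-1}$. A unit in layer $k$ has preactivation $z(t)=\langle g,v(t)\rangle$, where
$$v(t)=(h(t)\cos t,\ h(t)\sin t)$$
and $g$ is standard Gaussian and independent of $v(\cdot)$. We have $|v|=|h|\ge1$ and $|\dot v|^2=|h|^2+|\dot h|^2$. The corresponding coordinate of $\dot h_k$ is $\sqrt{2/m_k}\,\mathbf 1_{z>0}\,\dot z$. Minkowski's inequality gives
$$\big\||h_k|^2\big\|_{L^2}\le1+2\sqrt3\,\big\||v|^2\big\|_{L^2},\qquad \big\||\dot h_k|^2\big\|_{L^2}\le2\sqrt3\,\big\||\dot v|^2\big\|_{L^2}.$$
By induction, $h$, $\dot h$, $\dot v$, $z$ and $\dot z$ have fourth moments at most $C$. Integrating in time, $h(t)-h(0)$ and $v(t)-v(0)$ have $L^4$ norm at most $Ct$.

Let $D_k=\mathbb E|\dot h_k(t)-\dot h_k(0)|^2$. Then
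$$\mathbb E(\dot z(t)-\dot z(0))^2=\mathbb E|\dot v(t)-\dot v(0)|^2\le C(D_{k-1}+t^2).\tag{3}$$

Next, let $\mathcal E$ be the event that $z(0)$ and $z(t)$ have different signs. Condition on $v(\cdot)$ and project $g$ onto a plane containing $v(0)$ and $v(t)$. The event $\mathcal E$ depends only on the direction of this projection. Its probability is the angle between $v(0)$ and $v(t)$ divided by $\pi$. This is at most $|v(t)-v(0)|/2$, because both vectors have length at least 1. Given the direction, $\dot z(0)^2$ has mean at most $2|\dot v(0)|^2$. Thus
$$\mathbb E[\mathbf 1_{\mathcal E}\,\dot z(0)^2]\le\mathbb E\big[|v(t)-v(0)|\,|\dot v(0)|^2\big]\le Ct .$$
It follows that
$$D_k\le4\,\mathbb E(\dot z(t)-\dot z(0))^2+4\,\mathbb E[\mathbf 1_{\mathcal E}\,\dot z(0)^2]\le C(D_{k-1}+t).$$
Since $D_0=0$, we get $D_k\le Ct$ for every layer.

The output is itself a preactivation $z$, with $\dot z(0)=\nabla f_u\cdot\xi$. This bounds $\mathbb Ef^2$ and $\mathbb E|\nabla f|^2$. For $t=\arcsin a$,
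$$\Delta=\int_0^t\dot z,\qquad R=\int_0^t\big(\dot z-\dot z(0)\big)+(t-a)\,\dot z(0).$$
Hence $\|\Delta\|_{L^4}\le Ca$ and, by (3), $\|R\|_{L^2}\le Ca^{3/2}$. ∎

At infinite width, the same half-order smoothness of the gradient appears in Bietti & Mairal (2019).

## 4 Typical minima and flatness

### 4.1 Flatness is sufficient

**Theorem 4.** *For every architecture and input distribution, a typical minimum satisfies*
$$\mathbb E\,d(\theta,\theta^*)\le9\,\bar s\qquad\text{with noisy labels,}$$
$$\mathbb E\,|f_\theta(x)-f_{\theta^*}(x)|\le\sqrt{\frac\pi2}\ \frac{\mathbb E\operatorname{tr}\sqrt H}{n}\qquad\text{with exact labels.}$$

*Proof. Noisy labels.* Let $i_k=I(\theta^*;y_k\mid y_{<k},x_{\le k})$. Up to an additive constant, this is $h(y_k\mid y_{<k},x_{\le k})$. It is nonincreasing in $k$, since the examples are exchangeable and conditioning reduces entropy. The chain rule and Theorem 2 give
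$$n\,i_{n+1}\le I(\theta^*;y_{\le n}\mid x_{\le n})\le n\bar s .$$
Given the data and a test input $x$, the values $U=f_{\theta^*}(x)$ and $U'=f_\theta(x)$ are i.i.d. By (2),
$$i_{n+1}\ge\mathbb E\big[1-e^{-(U-U')^2/8}\big]\ge(1-e^{-1/8})\,\mathbb Ed(\theta,\theta^*).$$
Therefore
$$\mathbb Ed(\theta,\theta^*)\le\tfrac9n\,I(\theta^*;y_{\le n}\mid x_{\le n})\le9\bar s.\tag{4}$$

*Exact labels.* For a nondecreasing function $q$ and independent standard normals $Z,Z'$,
$$\mathbb E|q(Z)-q(Z')|\le\sqrt{\pi/2}\ \mathbb E[q(Z)Z].\tag{5}$$
By superposition it suffices to check $q=\mathbf 1_{(t,\infty)}$. There (5) says $1-\mathbb P(|Z|\le|t|)^2\le e^{-t^2/2}$, which holds because a square contains its inscribed disc.

Let $e_k$ be the expected absolute error with $k$ examples. If $Q_k$ is the conditional distribution function of the test label, then $e_k=2\,\mathbb E\int Q_k(1-Q_k)$. Since $Q_k$ is a martingale in $k$, the sequence $e_k$ is nonincreasing.

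Given the inputs, generate $y_1,\dots,y_n$ from independent normals $Z_1,\dots,Z_n$ through their successive conditional quantile functions. By (5) and Theorem 1,
$$ne_n\le\sum_{k=1}^ne_{k-1}\le\sqrt{\pi/2}\,\sum_{k=1}^n\mathbb E[y_kZ_k]\le\sqrt{\pi/2}\ \mathbb E\|J\|_* .$$
Finally, $\|J\|_*=\operatorname{tr}\sqrt H$. ∎

For example, suppose that $\mathbb E_x[\nabla f\nabla f^T]$ has $j$th eigenvalue at most $Cj^{-\beta}$ at every $\theta$, with $1<\beta<2$. Concavity of $H\mapsto\operatorname{tr}\sqrt{I+H}$ gives $\bar s=O(n^{1/\beta-1})$. This is the learning rate of a linear model with that spectrum. It holds here however the eigenvectors rotate with $\theta$.

Among sums over the spectrum, $S$ is the smallest valid measure up to a constant.

**Theorem 5.** *Let $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. With noisy labels, there is a constant $C$ such that $\mathbb Ed(\theta,\theta^*)\le\frac Cn\mathbb E\sum_j\psi(\lambda_j)$ for all architectures, input distributions and $n$ if and only if $\psi(\lambda)\ge c\min(\lambda,\sqrt\lambda)$ for some $c>0$. Moreover, the constant $\sqrt{\pi/2}$ in Theorem 4 is optimal.*

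*Proof.* Sufficiency is Theorem 4. For necessity, take $x$ uniform on $\{1,\dots,p\}$ and let $f_\theta(x)$ be $\sqrt\lambda\,\theta_x$ clipped to $[-1,1]$. As $p\to\infty$, the training and test inputs are distinct with probability tending to one. The limiting error is at least a constant times $\min(\lambda,1)$. Each example contributes the eigenvalue $\lambda$ with probability $\mathbb P(|Z|<\lambda^{-1/2})\le\min(1,\lambda^{-1/2})$, and zero otherwise. This forces the stated bound on $\psi$.

If we then let $\lambda\to\infty$, the absolute error tends to 1 and $\mathbb E\operatorname{tr}\sqrt H/n$ tends to $\sqrt{2/\pi}$. ∎

In particular, the rank of $H$ and the Laplace term $\log\det(I+H)$ are not valid for all architectures. The trace is valid, but $\mathbb E\operatorname{tr}H/n$ does not decrease with $n$.

### 4.2 Flatness is necessary

A *learner* is any rule, possibly randomized, that turns $n$ examples into a predictor. We first show that a sharp target can rarely be learned if it is close to linear at a small scale.

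**Theorem 6.** *Fix any architecture and any learner. Let $r(\theta)$ be its expected test error when the target is $\theta$ and the labels are noisy. For every measurable set $A$ of targets with $\gamma(A)>0$,*
$$a^2\,\mathbb E[P_as\mid A]\le18\,\mathbb E[r\mid A]+24\,\mathbb E[\rho_a\mid A]+\frac{12}{n}\log\frac1{\gamma(A)}.\tag{6}$$
*Consequently, for every $\kappa>0$, all $\theta$ outside a set of volume $e^{-\kappa}$ satisfy*
$$18\,r(\theta)\ge a^2P_as(\theta)-24\rho_a(\theta)-12\kappa/n .$$

*Proof.* Generate the target as in Definition 3 and draw $N=n+1$ examples. In this proof $F$, $J$ and $H$ refer to all $N$ inputs. Let $V=aJ(u)\xi$.

Let $g_i$ be the learner's prediction at $x_i$ from the other $n$ examples. Let $b_i$ be $g_i-f_u(x_i)$ clipped to $[-\frac12,\frac12]$. Clipping $\Delta_i$ to this interval changes it by at most $\Delta_i^2$, so
$$|b_i-V_i|\le\min\{1,|g_i-f_\theta(x_i)|\}+\Delta_i^2+|R_i| .\tag{7}$$

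Consider a reference law $\mathbb Q$ that differs from the true one only in its labels, which are $y=F(u)+V+Z$. Under $\mathbb Q$, condition on $u$, the data and the learner's randomness. Then $b$ is fixed, and $V$ is Gaussian with covariance $\Sigma=M(I+M)^{-1}$, where $M=a^2J(u)J(u)^T$. Hence
$$\mathbb E_{\mathbb Q}\exp\big(\tfrac12\log\det(I+\Sigma)-\tfrac12|b-V|^2\big)\le1 .$$
The true law conditioned on $\theta\in A$ has relative entropy $\log(1/\gamma(A))+\frac N2\mathbb E[R^2\mid A]$ with respect to $\mathbb Q$. The Donsker–Varadhan inequality and (7) give
$$\mathbb E[\log\det(I+\Sigma)\mid A]\le3N\,\mathbb E[r\mid A]+4N\,\mathbb E[R^2+\Delta^4\mid A]+2\log\frac1{\gamma(A)}.\tag{8}$$

For $t,\lambda\ge0$ we have
$$\log\Big(1+\frac t{1+t}\Big)\ge\frac{\min(t,1)}3,\qquad \min(a^2\lambda,1)\ge a^2\min(\lambda,\sqrt\lambda)-a^4\lambda .$$
Therefore $3\log\det(I+\Sigma)\ge a^2S(J(u))-a^4\operatorname{tr}H(u)$. Adding an example cannot decrease $S$, so $\mathbb E[S(J(u))\mid u]\ge Ns(u)/2$. Substituting in (8) proves (6).

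If the pointwise inequality failed on a set $A$ of volume greater than $e^{-\kappa}$, that set would contradict (6). ∎

For rectified networks, Theorem 3 controls the nonlinearity, and we obtain the main result.

**Theorem 7.** *For deep rectified networks of depth $K$ with noisy labels, there is $c_K>0$ such that, for all widths, input distributions and sample sizes,*
$$c_K\,\bar s^{\,3}\le\mathbb E\,d(\theta,\theta^*)\le9\,\bar s .$$
*The lower bound holds for every learner. Already for $K=2$, the exponent 3 cannot be reduced.*

*Proof.* The upper bound is Theorem 4. Taking $A=\mathbb R^p$ in (6) and using Theorem 3 gives
$$a^2\bar s\le18\,\mathbb Er+Ca^3 .$$
Since $\bar s\le\mathbb E|\nabla f|^2$, we may enlarge $C$ so that $\bar s\le C$. The choice $a=\bar s/(2C)$ yields $\mathbb Er\ge\bar s^3/(144C^2)$.

For optimality, fix a small $\epsilon>0$. Let the input be uniform on the $D^2$ points $x_{jk}=\epsilon(e_j+e_{D+k})\in\mathbb R^{2D}$, and take $n=D^2$.

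*The error is small.* Compare $f_\theta(x)$ with its affine approximation at $x=0$. For independent $b\sim N(0,1)$ and $w\sim N(0,2\epsilon^2)$, the mean squared difference is at most $2\,\mathbb E[w^2\mathbf 1_{|b|\le|w|}]\le C\epsilon^3$. Given the inputs, $F$ is therefore within mean squared distance $Cn\epsilon^3$ of a fixed subspace of dimension at most $2D+1$. So the information in (4) is at most
$$\tfrac12\,\mathbb E\log\det(I+\operatorname{Cov}F)\le CD\log(Cn)+Cn\epsilon^3 .$$
For large $D$, the error is at most $C\epsilon^3$ at every width.

*The sharpness is large.* As the width grows, the contribution of the hidden biases to $JJ^T$ converges to the kernel $1-\alpha(x,x')/\pi$. Here $\alpha$ is the angle between $(x,1)$ and $(x',1)$. It equals $\alpha_1\sim\sqrt2\,\epsilon$ for points sharing one index and $\alpha_2\sim2\epsilon$ for points sharing none. The kernel is thus
$$\Big(1-\frac{\alpha_2}\pi\Big)+\frac{\alpha_2-\alpha_1}\pi\big(\mathbf 1_{j=j'}+\mathbf 1_{k=k'}\big)+\frac{2\alpha_1-\alpha_2}\pi\,\mathbf 1_{x=x'} .$$
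All three terms are positive semidefinite. The last supplies one eigenvalue of size at least $c\epsilon$ for each distinct training input, and there are at least $n/2$ such inputs on average. By Fatou's lemma, $\bar s\ge c'\epsilon$ at large width. Letting $\epsilon\to0$ excludes every exponent below 3. ∎

Thus, along any sequence of problems of fixed depth, three properties are equivalent: typical minima become flat, typical minima generalize, and some algorithm generalizes.

### 4.3 Individual minima

Theorem 4 averages over weight space. We now bound the error of a particular minimum by the sharpness around that minimum. Let $e(\theta)$ be either of the following.

1. The expected test error, when the target is $\theta$, of the learner that samples from the law proportional to $e^{-L/8}\gamma$. It uses $n$ examples, exact or noisy.
2. The expected test error of a typical minimum for $2n$ exact examples, *given that the minimum found is $\theta$*.

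Write $B(\theta)=1+\mathbb E[f_u(x)^2\mid\theta]$.

**Theorem 8.** *For every architecture, $0<a<1$ and $0<\kappa\le n$, all $\theta$ outside a set of volume $e^{-\kappa}$ satisfy*
$$e(\theta)\le400\Big(P_as(\theta)+\delta_a(\theta)+\frac{B(\theta)}a\sqrt{\frac\kappa n}\Big).$$

A PAC-Bayes bound with the same perturbation and prior $\gamma$ pays a complexity of order $p\log(1/a)$. Here $p$ does not appear.

*Proof.* As in Theorem 6, it suffices to prove the inequality on average over any set $A$ of volume $v\ge e^{-\kappa}$. Define the description length
$$\mathcal C(u)=-\mathbb E_{x_1,\dots,x_n}\log\int e^{-|F(\theta')-F(u)|^2/8}\,d\gamma(\theta').$$
It is a soft measure of basin volume and depends on $u$ only through the function $f_u$.

*Step 1: flat regions have large basins.* Let $\chi=P_a\mathbf 1_A$, $E_t=\{\chi>t\}$ and $v_t=\gamma(E_t)$. Let $I_t$ be the mutual information between $u\sim\gamma$ and $\mathbf 1_{E_t}(u)F(u)+Z$, given the inputs. Conditioning on whether $u\in E_t$ and applying (2) on $E_t$ gives
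$$I_t\ge\mathbb E[\mathbf 1_{E_t}\mathcal C]-v_t\log(1/v_t).$$
For an upper bound, replace $\mathbf 1_{E_t}$ by $(\chi-t)/\eta$ clipped to $[0,1]$. Theorem 2, inequality (1) and lower semicontinuity of mutual information give
$$I_t\le n\,\mathbb E[\mathbf 1_{E_t}s]+\liminf_{\eta\to0}\ \eta^{-1}\,\mathbb E\big[|F||\nabla\chi|\,\mathbf 1_{t<\chi<t+\eta}\big].$$
Integrate over $t\in(0,1)$. By Fatou's lemma, $\int v_t\,dt=v$ and concavity of $t\log(1/t)$,
$$\mathbb E[\chi\,\mathcal C]\le n\,\mathbb E[\chi s]+\mathbb E\big[|F||\nabla\chi|\big]+v\kappa .\tag{9}$$

A standard Gaussian conditioned on an event of probability $\chi$ has mean of length at most $\sqrt{2\log(1/\chi)}$. Differentiating the Gaussian kernel of $P_a$ therefore gives $|\nabla\chi|\le a^{-1}\chi\sqrt{2\log(1/\chi)}$. By Cauchy–Schwarz and the same concavity,
$$\mathbb E\big[|F||\nabla\chi|\big]\le a^{-1}\sqrt{2v\kappa\,\mathbb E[\chi|F|^2]}\le a^{-1}v\sqrt{n\kappa}\ \mathbb E[B\mid A].$$
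Since $P_a$ is self-adjoint, (9) becomes
$$\frac1n\mathbb E[P_a\mathcal C\mid A]\le\mathbb E\Big[P_as+\frac Ba\sqrt{\frac\kappa n}\ \Big|\ A\Big]+\frac\kappa n.\tag{10}$$

*Step 2: large basins can be learned.* This is the standard argument for tempered posteriors (Zhang, 2006). Fix the target $\theta$ and set
$$\ell_i(\theta')=(f_{\theta'}(x_i)-y_i)^2-(f_\theta(x_i)-y_i)^2 .$$
For either kind of label, averaging $e^{-\ell_i/16}$ over the noise gives at most $\exp\big(-\frac7{128}(f_{\theta'}(x_i)-f_\theta(x_i))^2\big)$. Hence $\mathbb Ee^{-\ell_i/16}\le e^{-d(\theta',\theta)/32}$. For the learner's output $g$, Donsker–Varadhan gives
$$\frac n{32}\,\mathbb E[d(g,\theta)\mid\theta]\le-\mathbb E\log\int e^{-\sum_i\ell_i/16}\,d\gamma\le-\mathbb E\log\int e^{-|F(\theta')-F(\theta)|^2/16}\,d\gamma(\theta'),$$
where the second inequality is Jensen's over the noise. For every $u$, the right side is at most $\mathcal C(u)+\mathbb E|F(u)-F(\theta)|^2/8$. Averaging over $u$ given $\theta$,
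$$\mathbb E[d(g,\theta)\mid\theta]\le\tfrac{32}nP_a\mathcal C(\theta)+4\delta_a(\theta).\tag{11}$$
Together with (10), this proves case 1.

*Step 3: the minimum found.* In case 2, let $\theta$ be the minimum and $\theta^*$ the target. Both produce the observed labels, and each on its own is independent of the inputs. Train $g$ on the first $n$ examples, and let $\hat d$ be its clipped empirical error on the last $n$.

The last $n$ inputs are independent of $(\theta,g)$, so $\mathbb E[\hat d\mid\theta]=\mathbb E[d(g,\theta)\mid\theta]$. They are also independent of $(\theta^*,g)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, it follows that
$$\mathbb E\exp\big(n\,[\,d(g,\theta^*)/2-\hat d\,]\big)\le1 .$$
Jensen's inequality on the event $\theta\in A$ now gives
$$\mathbb E[d(g,\theta^*)\mid A]\le2\,\mathbb E[d(g,\theta)\mid A]+2\kappa/n .$$
Using $d(\theta,\theta^*)\le2d(g,\theta)+2d(g,\theta^*)$, we obtain $\mathbb E[e\mid A]\le6\,\mathbb E[d(g,\theta)\mid A]+4\kappa/n$. Inequalities (10), (11) and $\kappa/n\le\sqrt{\kappa/n}$ finish the proof. ∎

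## 5 Changing the parametrization

Dinh et al. (2017) showed that a change of coordinates can reshape the curvature at a chosen minimum almost at will. Much less is possible for all minima together.

Suppose that $g$ carries a standard Gaussian to $\gamma$ and that $f_{g(\eta)}$ is an architecture. The distribution of functions is unchanged, and so is the error of a typical minimum. If $f$ is a deep rectified network, Theorems 4 and 7 give
$$\bar s(f\circ g)\ge\tfrac19\,c_K\,\bar s(f)^3 .$$
So no such reparametrization can make a sharp network look flat.

The floor can be identified exactly, with no Bayesian assumption. Fix the inputs and let $y=y^*+Z$, where $y^*\in\mathbb R^n$ is arbitrary. For an algorithm with square-integrable fitted values $\hat y$, and fresh labels $y'$ at the same inputs, the expected generalization gap is
$$\mathrm{gap}=\tfrac12\,\mathbb E\big[|y'-\hat y|^2-|y-\hat y|^2\big].$$

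**Definition 5.** The *least sharpness* of the algorithm is the infimum of
$$\liminf_k\ \mathbb E\operatorname{tr}\sqrt{DG_k^TDG_k}$$
over sequences of regular maps $G_k$, with any numbers of Gaussian parameters, whose laws converge to that of $\hat y$ in quadratic Wasserstein distance.

**Theorem 9.** *The gap of every algorithm is at most its least sharpness. The two are equal if the algorithm returns a global minimizer of $L+\Omega$, for any architecture and any finite penalty $\Omega\ge0$.*

*Proof.* Expanding the squares gives the covariance formula $\mathrm{gap}=\mathbb E\langle\hat y,Z\rangle$ (Efron, 2004). This is at most $W(\hat y)$. Since $W$ is $\sqrt n$-Lipschitz in Wasserstein distance, Theorem 1 proves the first claim.

For a global minimizer, $\hat y(y)$ is a subgradient of the finite convex function
$$y\mapsto\sup_\theta\ \langle y,F(\theta)\rangle-\tfrac12|F(\theta)|^2-\Omega(\theta).$$
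It grows at most linearly, by comparison with any fixed $\theta$. Let $G(z)=\hat y(y^*+z)$. Then $P_aG$ is regular and is the gradient of a convex function. Its Jacobian is positive semidefinite, so Gaussian integration by parts gives
$$\mathbb E\|DP_aG\|_*=\mathbb E\operatorname{tr}DP_aG=\mathbb E\langle P_aG(Z),Z\rangle .$$
As $a\to0$, we have $P_aG\to G$ in $L^2$, and the right side tends to the gap. ∎

## 6 Discussion

Sharp minima can generalize and flat minima can fail, but neither is typical. Once minima are weighted by Gaussian volume, one spectral measure bounds the test error of every architecture. For deep rectified networks it also decides whether learning is possible at all.

The results have three limits. First, Section 4 weights targets by volume and makes no claim about the minima selected by stochastic gradient descent. A particular target may lie in an exceptional set. Second, necessity is proved for noisy labels. Third, we have not optimized the dependence of $c_K$ on the depth.

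## A Proof of the isoperimetric inequality

We combine concavity in the covariance with a heat-flow argument in the style of Bakry & Ledoux (1996). Related concavity for transitive systems appears in Chen et al. (2026, Proposition 5.5).

Let $m(z)=\max(0,z_1,\dots,z_N)$. For $\omega_i>0$ with $\sum_i\omega_i<1$, define
$$w(\Sigma,\omega)=\min_{c\in\mathbb R^N}\ \mathbb E\,m(X+c)-\langle\omega,c\rangle,\qquad X\sim N(0,\Sigma).$$
If $U$ equals the $i$th row of a matrix $V$ with probability $\omega_i$, and is zero otherwise, Kantorovich duality gives $W(U)=w(VV^T,\omega)$.

**Step 1: $w$ is concave in $\Sigma$.** By scaling and uniform approximation, we may replace $m$ by $\log(1+\sum_ie^{z_i})$. At a given $\Sigma\succ0$, change coordinates so that $\Sigma=I$ and the minimizer is $c=0$. Call the resulting function $\varphi$, and put $A=\nabla^2\varphi\succ0$.

The derivatives of $\varphi$ at a point are the cumulants of a random vector $b$ supported on $N+1$ affinely independent points. Every function of $b$ is therefore affine. For symmetric $T$ and $Q=(b-\mathbb Eb)^TT(b-\mathbb Eb)$, this gives $\operatorname{Var}Q=\operatorname{Cov}(Q,b)^TA^{-1}\operatorname{Cov}(Q,b)$. In cumulants,
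$$\nabla^4\varphi[T,T]-\nabla^3\varphi[T]^TA^{-1}\nabla^3\varphi[T]=-2\operatorname{tr}(TATA)\le0 .$$
Since derivatives of $\varphi$ are symmetric tensors, this says that $A$ is log-concave in the sense of Nakano.

For such $A$, Theorem 4 of Cordero-Erausquin (2018), applied to the weight $e^{-|z|^2/2}A$, states that every $C^1$ field $v$ that is square-integrable for this weight satisfies
$$\min_c\ \mathbb E\,(v-c)^TA(v-c)\le\sum_k\mathbb E\,\partial_kv^TA\,\partial_kv .$$
Take $v(z)=Tz$ and integrate by parts. The term $\operatorname{tr}(T\,\mathbb EA\,T)$ cancels, leaving
$$\mathbb E\nabla^4\varphi[T,T]-(\mathbb E\nabla^3\varphi[T])^T(\mathbb EA)^{-1}\,\mathbb E\nabla^3\varphi[T]\le0 .$$
By the heat equation, the left side is four times the second derivative of the minimum value along $I+tT$. This proves concavity, which extends to singular $\Sigma$ by continuity.

**Step 2: moments of a partition.** Return to $m$ and fix $\Sigma\succ0$. Let $\Lambda\succ0$ be the Hessian of $c\mapsto\mathbb Em(X+c)$ at the minimizer. The heat equation, Legendre duality and homogeneity give, respectively,
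$$\nabla_\Sigma w=\Lambda/2,\qquad\nabla_\omega^2w=-\Lambda^{-1},\qquad\operatorname{tr}(\Lambda\Sigma)=w .$$
Take disjoint sets $A_i\subset\mathbb R^p$ of Gaussian measures $\omega_i$, and let $M$ have rows $\mathbb E[\theta\mathbf 1_{A_i}]$. Put $V=\Lambda^{-1}M$ and $\mu=\operatorname{tr}(M^T\Lambda^{-1}M)$. The definition of $W$ and Step 1 yield
$$\mu=\langle V,M\rangle\le w(VV^T,\omega)\le w+\tfrac12\operatorname{tr}\big(\Lambda(VV^T-\Sigma)\big)=\tfrac12(w+\mu).$$
Thus $\mu\le w$.

**Step 3: heat flow.** Suppose first that $G$ takes finitely many affinely independent values, each with positive probability. Translate one value to zero, and let $\Sigma$ be the Gram matrix of the others. For a Brownian motion $X_t$, let $\omega_t$ be the probabilities of the nonzero values of $G(X_1)$ given $X_t$. Then
$$d\omega_t=(1-t)^{-1/2}M_t\,dX_t,$$
where $M_t$ is the moment matrix of a partition with measures $\omega_t$. By Itô's formula and Step 2, $w(\Sigma,\omega_t)/\sqrt{1-t}$ has nonnegative drift. It is bounded away from $t=1$, so it is a submartingale. Taking $a^2=1-t$, in the notation of Definition 3,
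$$W(G(\theta))\le a^{-1}\,\mathbb E\,W(G(\theta)\mid u).$$

This extends to simple functions, by perturbing their values in extra coordinates, and then to $L^2(\gamma)$ by continuity of $W$. For regular $G$, we have $(G(\theta)-G(u))/a\to DG(u)\xi$ in $L^2$ as $a\to0$. Since $W$ is translation invariant and $W(DG(u)\xi\mid u)=\|DG(u)\|_*$, Theorem 1 follows. ∎
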